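\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\STP}{\mathrm{STP}}

\title{When Do Symmetrized Neural Network Operators Create Oscillations?\\ Sharp Thresholds for the Perturbed Hyperbolic Tangent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the perturbed hyperbolic tangent $g_{q,\lambda}$ can be deformed before its symmetrized neural network operators produce more sign changes than their input has. The basic and Kantorovich operators, and their iterates of any depth, are variation diminishing if and only if $|\log q|\le\lambda$. Our main theorem describes what survives beyond this threshold. For fixed $\lambda$ and large $r$, the kernel is totally positive of order $r$ exactly when $|\log q|\le\lambda+\eps_r$, and we find $\eps_r$ up to a factor $1+o(1)$. It equals $e^{-\lambda r^2/4}$ times an explicit factor whose exponential rate and power of $r$ both depend on the parity of $r$. Consequently, when $|\log q|=\lambda+\eps$ with $\eps>0$ small, the simplest input that gains a sign change has $\sqrt{(4/\lambda)\log(1/\eps)}+O(1)$ sign changes. The proof expands the Wronskians of the kernel as signed sums over particle configurations.
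\end{abstract}

\tableofcontents

\section{Introduction}

Neural network operators rebuild a function from its samples by means of translates of a density derived from an activation function. Anastassiou \cite{An23,An24} developed such operators for the perturbed hyperbolic tangent
\begin{equation}\label{g}
g_{q,\lambda}(x)=\frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}},\qquad q,\lambda>0,
\end{equation}
and obtained an even density $\Phi$ by averaging over $q$ and $1/q$. Santos and Sales \cite{SS} study Voronovskaya expansions for the resulting basic and Kantorovich operators. They also discuss stability in $q$ and the tradeoff between asymmetry, steepness and depth. We take only the definitions from their paper, and ask about stability of shape: \emph{for which $q$ can the network create oscillations, and how complicated must the input be for this to happen?}

The closest work on the shape of neural network operators is that of Acu and Ra\c sa \cite{AR}. Extending results of Acu, Costarelli, Ra\c sa and Vinti, they prove preservation of monotonicity and higher convexity for compactly supported kernels. Control of all sign changes belongs to the theory of total positivity \cite{Ka,Sch}, and functions with totally positive integer translates appear in the work of Goodman and Micchelli \cite{GM}. On that side the closest work is Simon's \cite{Si}. He treats the translation kernel of $1/(\cosh x+\cos\pi a)$ on $\R\times\R$, characterizes infinite order, and gives necessary conditions and sufficient conditions for finite order. Our unsymmetrized density has this form with imaginary $a$. Like Simon, we test total positivity through a combinatorial expansion of a derivative determinant, although the expansion is different.

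Three points are not covered by these results:
\begin{itemize}
\item \textbf{The admissible deformations.} Since $\widehat\Phi(\pi)=0$, Schoenberg's theorem \cite{Sch} shows that $\Phi$ is never a P\'olya frequency function. A positive result must use the sampling lattice.
\item \textbf{The effect of depth.} Additional layers smooth the input, and might remove spurious oscillations.
\item \textbf{Inputs of limited complexity.} These are governed by total positivity of finite order, to which Schoenberg's characterization does not apply.
\end{itemize}

We settle them as follows:
\begin{itemize}
\item The operators are variation diminishing exactly when $e^{-\lambda}\le q\le e^{\lambda}$ (Theorems \ref{suff} and \ref{nec}).
\item The threshold is the same at every depth (Theorem \ref{nec}).
\item For large $r$, no input with fewer than $r$ sign changes gains one if and only if $|\log q|\le\lambda+\eps_r$, where
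\[
\eps_r\sim e^{-\lambda r^2/4}\cdot
\begin{cases}
C_{\rm odd}(\lambda)\,r^{1/2}\,2^r,& r\text{ odd},\\[2pt]
C_{\rm even}(\lambda)\,r^{1/(1+e^\lambda)}\,(2\cosh\frac\lambda2)^r,& r\text{ even},
\end{cases}
\]
with explicit constants (Theorem \ref{main}).
\end{itemize}

The last statement is the main result. We know of no earlier estimate of these finite-order thresholds.

\section{Mathematical Foundations of Oscillation Control}

\begin{definition}[Symmetrized Density and Operators]
Let
\[
M_{q,\lambda}(x)=\tfrac14\bigl(g_{q,\lambda}(x+1)-g_{q,\lambda}(x-1)\bigr),\qquad
\Phi=\tfrac12\bigl(M_{q,\lambda}+M_{1/q,\lambda}\bigr).
\]
For bounded Borel $f$ and $n\ge1$, the basic and Kantorovich operators are
\[
B_nf(x)=\sum_{k\in\Z}f\Bigl(\frac kn\Bigr)\Phi(nx-k),\qquad
C_nf(x)=\sum_{k\in\Z}\Bigl(n\int_{k/n}^{(k+1)/n}f\Bigr)\Phi(nx-k).
\]
\end{definition}

Put $\tau(x)=\tanh\lambda x$, $M=M_{1,\lambda}$ and $h=|\log q|/\lambda$. By \eqref{g}, $g_{q,\lambda}(x)=\tau(x-\frac{\log q}{2\lambda})$. Hence
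\begin{equation}\label{phi}
\Phi(x)=\frac12\sum_\pm M\Bigl(x\pm\frac h2\Bigr)
=\frac18\sum_\pm\Bigl[\tau\Bigl(x+1\pm\frac h2\Bigr)-\tau\Bigl(x-1\pm\frac h2\Bigr)\Bigr].
\end{equation}
Thus $\Phi$ is positive and even, it decays exponentially with all its derivatives, and $\sum_k\Phi(x-k)=1$ by telescoping. With $\widehat\Phi(\xi)=\int\Phi(x)e^{-i\xi x}dx$, we have $\widehat\Phi(\xi)=\cos(h\xi/2)\widehat M(\xi)$ and $\widehat\Phi(0)=1$.

\begin{definition}[Oscillation Order]
For a real function or sequence $f$, let $S(f)$ be the supremum of the $s\ge0$ for which there are $x_0<\dots<x_s$ with $f(x_{i-1})f(x_i)<0$ for $1\le i\le s$. The \textbf{oscillation order} is
\[
\nu(q,\lambda)=\inf\{S(f):S(B_nf)>S(f)\},\qquad\inf\emptyset=\infty.
\]
An operator is \textbf{variation diminishing} if it never increases $S$.
\end{definition}

The coefficient sequence $c$ of $B_nf$ or $C_nf$ satisfies $S(c)\le S(f)$. Every bounded sequence $c$ arises, with equality, from $f(x)=c_{\lfloor nx\rfloor}$. So $\nu$ does not depend on $n$, is the same for $B_n$ and $C_n$, and can be computed from the map $\mathcal Tc(x)=\sum_kc_k\Phi(x-k)$.

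\begin{definition}[Total Positivity]
The kernel is $\TP_r$ if $\det[\Phi(x_a-k_b)]_{a,b=1}^j\ge0$ for all $j\le r$, all real $x_1<\dots<x_j$ and all integers $k_1<\dots<k_j$. It is $\STP_r$ if all these minors are positive. Its Wronskians are
\[
W_r(x)=\det\bigl[\Phi^{(i-1)}(x-k)\bigr]_{i,k=1}^r.
\]
\end{definition}

We use three classical facts.
\begin{enumerate}
\item[(F1)] If the kernel is $\TP_r$ and $c$ is bounded with $S(c)\le r-1$, then $S(\mathcal Tc)\le S(c)$ \cite[Chapter 5, Theorem 3.1]{Ka}.
\item[(F2)] If the Wronskians of smooth functions $u_1,\dots,u_i$ are positive on an interval for all $i\le j$, then $\det[u_b(x_a)]_{a,b=1}^j>0$ for $x_1<\dots<x_j$ in that interval \cite[Chapter XI, Theorem 1.1]{KS}.
\item[(F3)] (Fekete.) Suppose a matrix with $j$ rows has positive minors of order $j-1$, and positive minors of order $j$ on consecutive columns. Then all its minors of order $j$ are positive \cite[Section 2.1]{Pi}.
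\end{enumerate}

\begin{lemma}[Determinantal Criteria]\label{crit}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] If $W_1,\dots,W_r>0$ on $\R$, the kernel is $\STP_r$.
\item[(b)] If the kernel is $\TP_r$, then $W_1,\dots,W_r\ge0$ on $\R$.
\item[(c)] $\nu(q,\lambda)\ge r$ if and only if the kernel is $\TP_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (F2) and translation, the minors of order at most $r$ on consecutive columns are positive. Apply (F3) inductively.

(b) Divide $\det[\Phi(x_a-k)]_{a,k=1}^j$ by $\prod_{a<b}(x_b-x_a)$ and let all $x_a\to x$.

(c) One direction is (F1). For the other, suppose that $\det[\Phi(x_a-k_b)]_{a,b=1}^j<0$ with $j\le r$. For $x>1+h/2$, \eqref{phi} gives
\[
\Phi(x)=\sum_{l\ge1}\phi_l\,e^{-2\lambda lx},\qquad \phi_l=(-1)^{l-1}\sinh(2\lambda l)\cosh(\lambda hl).
\]
By the Cauchy--Binet formula, as $y\to+\infty$,
\[
e^{\lambda j(j+1)y}\det[\Phi(x_a+y-k_b)]\to
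\phi_1\cdots\phi_j\,\det[e^{-2\lambda lx_a}]_{a,l=1}^j\,\det[e^{2\lambda lk_b}]_{l,b=1}^j.
\]
The limit is positive, because $\phi_1\cdots\phi_j$ and the first determinant both have sign $(-1)^{j(j-1)/2}$.

We thus have $2j$ increasing points, of which the first $j$ give a negative minor and the last $j$ a positive one. By analyticity we can perturb them so that no $j$ of them give a zero minor. Then some $j+1$ consecutive points give a $(j+1)\times j$ matrix whose maximal minors $\mu_0,\dots,\mu_j$ take both signs, where $\mu_a$ omits row $a$. The range of this matrix is $\{v:\sum_a(-1)^a\mu_av_a=0\}$, which contains a vector with $(-1)^av_a>0$ for all $a$. So some $c$ supported on $\{k_1,\dots,k_j\}$ has $S(\mathcal Tc)\ge j>S(c)$, and $\nu<r$.
\end{proof}

\begin{lemma}[Vandermonde Expansion]\label{vand}
There is a constant $b_r>0$, depending only on $r$ and $\lambda$, such that
\begin{equation}\label{V}
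W_r(x)=b_r\sum_{l=0}^{r+1}\ \sum_{\sigma}\ \prod_{\substack{0\le j<k\le r+1\\ j,k\ne l}}\bigl(\tau(y_k)-\tau(y_j)\bigr),\qquad y_k=k-x+\frac{\sigma_kh}2.
\end{equation}
The inner sum is over all signs $\sigma_k=\pm1$, for $k\in\{0,\dots,r+1\}\setminus\{l\}$.
\end{lemma}

\begin{proof}
For $0\le k\le r+1$, let $v_k\in\R^r$ have entries $\sum_\pm\tau(k-x\pm h/2)^i$, $1\le i\le r$. We have $\partial_x\tau(y-x)=\lambda(\tau(y-x)^2-1)$. So $\partial_x^{i-1}\tau(y-x)$ is a polynomial of degree $i$ in $\tau(y-x)$ with positive leading coefficient. Apply this to $\Phi(x-k)=\Phi(k-x)$ in \eqref{phi}. The constant terms cancel, and row operations show that $W_r(x)$ is a positive constant times
\[
\det[v_{k+1}-v_{k-1}]_{k=1}^r=\det[\Delta_k+\Delta_{k+1}]_{k=1}^r=\sum_{l=1}^{r+1}D_l.
\]
Here $\Delta_k=v_k-v_{k-1}$, and $D_l$ is the determinant of $\Delta_1,\dots,\Delta_{r+1}$ with $\Delta_l$ omitted.

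Set $D_0=D_{r+2}=0$. Taking differences of consecutive columns gives
\[
\det\left[\begin{pmatrix}2\\ v_k\end{pmatrix}\right]_{0\le k\le r+1,\ k\ne l}=2(D_l+D_{l+1}),\qquad 0\le l\le r+1.
\]
These determinants add up to $4\sum_lD_l$. Column $k$ is the sum of the two Vandermonde columns $(\tau(k-x\pm h/2)^i)_{i=0}^r$, so multilinearity gives \eqref{V}.
\end{proof}

\section{Main Results on Variation Diminishing}

\subsection{Basic and Kantorovich Operators}

\begin{theorem}[The Variation Diminishing Range]\label{suff}
If $|\log q|\le\lambda$, the kernel is $\STP_r$ for every $r$. For every bounded Borel $f$, every $n$ and every level $a\in\R$,
\[
S(B_nf-a)\le S(f-a),\qquad S(C_nf-a)\le S(f-a).
\]
\end{theorem}

\begin{proof}
Since $h\le1$, the points $y_k$ in \eqref{V} are nondecreasing in $k$ for every choice of signs. So every term is nonnegative, and the terms with constant signs are positive. Hence $W_r>0$ for all $r$. Apply Lemma \ref{crit}, and recall that both operators reproduce constants.
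\end{proof}

The two inequalities can also be deduced from Schoenberg's theory, because $\mathcal Tc$ is the logistic density convolved with a step function. The advantage of \eqref{V} is that it remains useful when $h>1$.

\subsection{Deep Compositions}

\begin{theorem}[Sharpness at Every Depth]\label{nec}
Let $\mathcal N=A_L\cdots A_1$, where each $A_i$ is a basic or Kantorovich operator with the same $n$ and with its own parameters $(q_i,\lambda_i)$. If $|\log q_L|>\lambda_L$, there is a continuous, compactly supported $f$ with $S(\mathcal Nf)>S(f)$.

In particular, for every $L\ge1$, each of $B_n^L$ and $C_n^L$ is variation diminishing if and only if $|\log q|\le\lambda$.
\end{theorem}

\begin{proof}
We may take $n=1$. Let $\Phi$ and $h>1$ belong to the last layer. If the input of a layer is $e^{i\xi x}$ times a continuous $1$-periodic function, its coefficient sequence is a multiple of $(e^{i\xi k})$, and its output has the same form as the input. Induction and Poisson summation give
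\[
\mathcal N(e^{i\xi\,\cdot})(x)=\gamma(\xi)\sum_{j\in\Z}\widehat\Phi(\xi+2\pi j)\,e^{i(\xi+2\pi j)x}.
\]
Here $\gamma(0)=1$, and $\gamma$ and $\widehat\Phi$ are analytic near $\R$ because the densities decay exponentially.

Put $\xi_0=\pi/h<\pi$, so that $\widehat\Phi(\xi_0)=0$. Choose $\xi_1\in(\xi_0,\pi)$ with $\gamma(\xi_1)\widehat\Phi(\xi_1)\ne0$. For small $\delta>0$, the function $f(x)=\cos\xi_0x+\delta\cos\xi_1x$ has exactly one zero in each interval $[jh,(j+1)h]$. Its image has the form
\[
\mathcal Nf(x)=a_0\cos(\xi_1x+\vartheta_0)+\sum_{j\ge1}a_j\cos(\omega_jx+\vartheta_j),
\]
where $a_0\ne0$, $\omega_j>\pi$ and $\sum|a_j|<\infty$.

We now use the classical argument behind the Sturm--Hurwitz theorem (see \cite{EN}). Multiply each $a_j$, $j\ge1$, by $(\xi_1/\omega_j)^{2p}$. This gives a function $G$ with $G^{(2p)}=(-\xi_1^2)^p\mathcal Nf$. For large $p$, $G$ alternates in sign at the points $x_k=(k\pi-\vartheta_0)/\xi_1$, $k\in\Z$, and $|G(x_k)|\ge|a_0|/2$.

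Suppose a function alternates along an increasing sequence with bounded gaps, with values bounded away from zero. By the mean value theorem, its derivative does the same along an interlacing sequence. After $2p$ steps we obtain $\eta>0$ and increasing points $x_k'\in(x_k,x_{k+2p})$ at which $\mathcal Nf$ alternates, with $|\mathcal Nf(x_k')|\ge\eta$.

Let $f_X$ equal $f$ between its first and last zeros in $[0,X]$, and $0$ elsewhere. By the decay of the densities, $|\mathcal N(f-f_X)|<\eta$ on $[K,X-K]$ for some $K$ independent of $X$. Therefore
\[
S(f_X)\le\frac{\xi_0X}{\pi}+O(1),\qquad S(\mathcal Nf_X)\ge\frac{\xi_1X}{\pi}-O(1).
\]
For large $X$, the function $f_X$ is the required input. The last assertion follows with Theorem \ref{suff}.
\end{proof}

\begin{lemma}[Uniform Failure Away from the Threshold]\label{far}
For fixed $\lambda$ and $h_0>1$, $\nu(q,\lambda)$ is bounded on the set $h\ge h_0$.
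\end{lemma}

\begin{proof}
If the kernel is $\TP_2$, the positive even sequence $\Phi(k)$ is log-concave, so it is largest at $k=0$. But $\Phi(0)=M(h/2)\to0$ as $h\to\infty$, while $\max_k\Phi(k)\ge\frac12\min_{|x|\le1/2}M(x)$. So $\nu<2$ for large $h$.

For each $h>1$ some minor is negative, by Theorem \ref{nec} and Lemma \ref{crit}(c). That minor stays negative for nearby $h$. Compactness completes the proof.
\end{proof}

\section{Wronskian Expansions Beyond the Threshold}

From now on $\lambda$ is fixed. Constants may depend on $\lambda$, but not on $r$ or $x$. We write
\[
\eps=|\log q|-\lambda,\qquad \rho=e^{-2\lambda},\qquad p_j=\prod_{i=1}^j(1-\rho^i)\quad(0\le j\le\infty),
\]
and abbreviate $\ch(z)=2\cosh\lambda z$ and $\sh(z)=2\sinh\lambda z$. Given $r$ and $x$, put
\[
N=r+2,\qquad t=\frac{r+1}2-x,\qquad z_j=j-\frac12-x=j-\frac N2+t\quad(0\le j\le N).
\]

We call a pair $(l,\sigma)$ in \eqref{V} a \textbf{configuration}. Since $h=1+\eps/\lambda$,
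\[
y_k=z_k-\frac{\eps}{2\lambda}\ \text{ if }\sigma_k=-1,\qquad
y_k=z_{k+1}+\frac{\eps}{2\lambda}\ \text{ if }\sigma_k=+1.
\]
We say that particle $k$ occupies site $k$ in the first case and site $k+1$ in the second. Let $1+\chi_j$ be the number of particles at site $j$. The site is a \textbf{hole} if $\chi_j=-1$ and a \textbf{double site} if $\chi_j=1$.

The particles $k<l$ lie in the \emph{left block} of sites $\{0,\dots,l\}$, and the others lie in the \emph{right block} $\{l+1,\dots,N\}$. Pad the sign string of a block with $-$ on the left and $+$ on the right. Holes then correspond to the adjacent pairs $-+$, and double sites to the pairs $+-$. So \emph{in each block, holes and double sites alternate, beginning and ending with a hole}. For given $l$, every such pattern arises exactly once. In particular $\sum_j\chi_j=-2$.

\begin{definition}[Configuration Weights]
Let
\[
V_u(z)=-\lambda z^2+2\lambda uz+r\log\ch(z),\qquad
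w_j^\pm=\frac{\exp V_{t\pm1/2}(z_j)}{p_j\,p_{N-j}}.
\]
The weight of a configuration is the positive number
\begin{equation}\label{weight}
\Omega=\prod_{j\le l}(w_j^-)^{-\chi_j}\prod_{j>l}(w_j^+)^{-\chi_j}\prod_{i<j}(1-\rho^{j-i})^{\chi_i\chi_j}.
\end{equation}
Let $Z_d(t)$ be the total weight of the configurations with $d$ double sites.
\end{definition}

\begin{lemma}[Contribution of a Configuration]\label{term}
There is $c>0$ such that, for complex $|\eps|\le c/r^2$, the term of \eqref{V} belonging to a configuration with $d$ double sites equals
\[
K_r(x)\,(-2\eps)^d\,\Omega\,\bigl(1+O(r^2|\eps|)\bigr).
\]
The last factor is holomorphic in $\eps$. The factor $K_r(x)>0$ depends on neither $\eps$ nor the configuration.
\end{lemma}

\begin{proof}
Since $\tau(b)-\tau(a)=2\sh(b-a)/(\ch(a)\ch(b))$, the term is a constant times
\[
\prod_{j<k}\sh(y_k-y_j)\prod_k\ch(y_k)^{-r}\qquad(j,k\ne l).
\]
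The two particles at a double site contribute $-2\sinh\eps=-2\eps(1+O(|\eps|))$. In every other factor, replace the positions of the particles by those of their sites. By the addition formulas this changes the factor by $1+O(|\eps|)$, uniformly in $x$. There are $O(r^2)$ factors. What remains is
\begin{equation}\label{gas}
\prod_{0\le i<j\le N}\sh(j-i)^{(1+\chi_i)(1+\chi_j)}\prod_{j=0}^N\ch(z_j)^{-r(1+\chi_j)}.
\end{equation}

We expand the exponents, as in the usual particle--hole transformation of a discrete Vandermonde product \cite{Bo}. Note that
\[
\prod_{i\ne j}\sh(|i-j|)=e^{\lambda(N^2/4+N/2)}\,e^{\lambda(z_j-t)^2}\,p_j\,p_{N-j}.
\]
Since $\sum\chi_j=-2$, the product \eqref{gas} is a positive factor independent of the configuration times
\[
\prod_j\Bigl(\frac{\exp V_t(z_j)}{p_jp_{N-j}}\Bigr)^{-\chi_j}\prod_{i<j}\sh(j-i)^{\chi_i\chi_j}.
\]
Finally, $\sh(j-i)=e^{\lambda(z_j-z_i)}(1-\rho^{j-i})$, and
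\[
\sum_{i<j}\chi_i\chi_j(z_j-z_i)=\sum_j\chi_jz_j\Bigl(\sum_{i<j}\chi_i-\sum_{i>j}\chi_i\Bigr).
\]
When $\chi_j\ne0$, alternation shows that the bracket is $+1$ in the left block and $-1$ in the right block. This turns $V_t$ into $V_{t-1/2}$ and $V_{t+1/2}$ respectively, and gives \eqref{weight}.
\end{proof}

We shall use the following \emph{deletion} twice. Take a double site $k$ and the nearest hole $a$ on one side of it; they lie in the same block. Reset $\chi_a=\chi_k=0$ and keep $l$. The result is again a configuration, of weight $\Omega'$ say. Resetting one $\chi_j$ changes the last product in \eqref{weight} by a factor in $[p_\infty^2,p_\infty^{-2}]$. Hence
\begin{equation}\label{del}
\Omega\le C\,\Omega'\exp\bigl(V_u(z_a)-V_u(z_k)\bigr),
\end{equation}
where $u=t-\frac12$ in the left block and $u=t+\frac12$ in the right block. A given configuration arises by deletion from at most $(N+1)^2$ others.

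We will see that $Z_1/Z_0$ can be as large as $e^{\lambda r^2/4+O(r)}$. The next lemma shows that only the first double site can bring such a gain.

\begin{lemma}[Further Double Sites]\label{more}
For all $r\ge1$, $d\ge1$ and $t\in\R$, we have $Z_{d+1}(t)\le Cr^2Z_d(t)$.
\end{lemma}

\begin{proof}
Take a configuration with at least two double sites. Let $k<k'$ be the first two, with neighbouring holes $a<k<b\le a'<k'<b'$. Let $u\le u'$ be the values of $t\pm\frac12$ for their blocks. We claim that one of the four possible deletions has a nonpositive exponent in \eqref{del}.

Otherwise $V_u(z_k)$ is less than both $V_u(z_a)$ and $V_u(z_b)$, and likewise for $V_{u'}$ at $k'$. Since $V_u'=V_0'+2\lambda u$, the mean value theorem gives $s_1<s_2<s_3<s_4$ with
\[
V_0'(s_1)<-2\lambda u<V_0'(s_2),\qquad V_0'(s_3)<-2\lambda u'<V_0'(s_4).
\]
As $u\le u'$, we also have $V_0'(s_2)>V_0'(s_3)$. So $V_0''$ takes the signs $+,-,+$ in this order. This is impossible, because the set on which $V_0''(z)=-2\lambda+r\lambda^2\cosh^{-2}(\lambda z)$ is positive is an interval.

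Perform such a deletion in each configuration and sum \eqref{del}.
\end{proof}

\begin{theorem}[Sign of the Wronskian]\label{sign}
Let $R_r(t)=2Z_1(t)/Z_0(t)$. There is $c_0>0$ such that, for all $r\ge1$, $x\in\R$ and $0\le\eps\le c_0/r^2$, the Wronskian $W_r(x)$ has the sign of
\[
1-R_r(t)\,\varphi_{r,t}(\eps).
\]
Here $\varphi_{r,t}$ is continuous and strictly increasing, $\eps/2\le\varphi_{r,t}(\eps)\le2\eps$, and $\varphi_{r,t}(\eps)=\eps(1+O(r^2\eps))$.
\end{theorem}

\begin{proof}
Sum Lemma \ref{term} over all configurations, and bound the terms with $d\ge2$ by a geometric series using Lemma \ref{more}. After reducing $c$, the right side of \eqref{V} equals
\[
K_r(x)\bigl(Z_0H_0(\eps)-2\eps Z_1H_1(\eps)\bigr)\qquad\text{for }|\eps|\le c/r^2.
\]
The functions $H_0,H_1$ are holomorphic, real for real $\eps$, and equal to $1+O(r^2|\eps|)$. Put $\varphi_{r,t}=\eps H_1/H_0$. Cauchy's estimate gives $\varphi_{r,t}'=1+O(r^2|\eps|)$ on the disc of half the radius. Now choose $c_0$ small.
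\end{proof}

\section{Asymptotics of the Leading Weights}

It remains to find $R_r^*=\sup_tR_r(t)$. Let $Z_1^-(t)$ be the part of $Z_1(t)$ in which the double site lies in the left block. The reflection $(j,t)\mapsto(N-j,-t)$ preserves weights and exchanges the blocks. So $Z_0$ is even and $Z_1(t)=Z_1^-(t)+Z_1^-(-t)$. Put
\[
m=\frac r2,\qquad u=t-\frac12,\qquad F_r(u)=\frac{Z_1^-(t)}{Z_0(t)}.
\]
Then
\begin{equation}\label{RF}
R_r(t)=2F_r(u)+2F_r(-1-u).
\end{equation}
We also set
\[
\zeta=\begin{cases}0,&r\text{ odd},\\ \frac12,&r\text{ even},\end{cases}\qquad
\theta=\frac1{1+e^{2\lambda\zeta}},\qquad P_\lambda=\prod_{i\ge1}(1-e^{-4\lambda i}).
\]
The function $V_u$ is close to the piecewise quadratic function $\widetilde V_u(z)=-\lambda z^2+2\lambda uz+2\lambda m|z|$:
\begin{equation}\label{tilde}
V_u(z)-\widetilde V_u(z)=r\log(1+e^{-2\lambda|z|})\in[0,r\log2].
\end{equation}

\begin{lemma}[Global Bound]\label{glob}
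For all $r\ge1$ and $u\in\R$,
\[
F_r(u)\le Cr^2\,2^r\exp\bigl(\lambda(m-|u|)_+^2\bigr).
\]
In particular, $R_r^*<\infty$ for every $r$.
\end{lemma}

\begin{proof}
We claim that for real $a<z<b$,
\[
\min\bigl(\widetilde V_u(a),\widetilde V_u(b)\bigr)-\widetilde V_u(z)\le\lambda(m-|u|)_+^2.
\]
By symmetry take $u\ge0$. If the left side is positive, the minimum of $\widetilde V_u$ on $[a,b]$ is attained at an interior point. That point is $0$, because $\widetilde V_u$ is strictly concave on each half-line. Then $a<0$ and $\widetilde V_u(z)\ge\widetilde V_u(0)=0$. The claim follows from $\sup_{a<0}\widetilde V_u(a)=\lambda(m-u)_+^2$.

In each configuration counted by $Z_1^-$, delete the double site together with the neighbouring hole at which $\widetilde V_u$ is smaller. Apply \eqref{del} and \eqref{tilde}, and sum.
\end{proof}

\begin{lemma}[Local Asymptotics]\label{loc}
Fix $U>0$. As $r\to\infty$, uniformly for $|u|\le U$,
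\[
F_r(u)\sim2P_\lambda\,e^{\lambda(r^2-1)/4}\,Q_r(u),\qquad
Q_r(u)=\frac{\sum_v e^{\lambda v^2}\ch(u+v)^{-r}}{re^{-\lambda ru}+e^{\lambda ru}+e^{-\lambda r(3u+2)}}.
\]
The sum is over the one or two $v\in\zeta+\Z$ with $|u+v|\le\frac34$.
\end{lemma}

\begin{proof}
Constants in this proof may also depend on $U$.

\medskip\noindent\textbf{Step 1: Localization.}
Let $\delta_j=\min(j,N-j)$. Then $m-|z_j|=\delta_j+O(1)$, so \eqref{tilde} gives
\[
\log w_j^\pm=\lambda m^2-\lambda\delta_j^2+O(r).
\]
The sites with $\delta_j\le m/4$ form two \emph{end zones}. Those with $\delta_j\ge m/2$ form the \emph{middle zone}.

Let $d\in\{0,1\}$. A configuration with $d$ double sites has $d+2$ holes. If it has a hole outside the end zones, or a double site outside the middle zone, its weight is at most
\[
\exp\bigl(\lambda(d+2)m^2-\lambda m^2/16+O(r)\bigr).
\]
There are $O(r^5)$ configurations with $d\le1$. The sums found in Step 3 have size $\exp(\lambda(d+2)m^2+O(r))$, so the exceptional configurations are negligible. In the remaining ones, the factors $1-\rho^{j-i}$ that join different zones are $1+o(1)$.

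\medskip\noindent\textbf{Step 2: The end zones.}
Put $E(s)=e^{\lambda(m+s)^2}$ and $a_i=e^{-\lambda(i-1/2)^2}/(p_ip_\infty)$. We have
\[
z_i=i-m+u-\tfrac12,\qquad z_{N-i}=m+u+\tfrac32-i.
\]
In the end zones the difference in \eqref{tilde} is $o(1)$. Completing the square gives, uniformly for $0\le i\le m/4$,
\begin{equation}\label{ends}
\begin{aligned}
w_i^-&\sim E(-u)\,a_i,& w_i^+&\sim E(-u-1)\,\rho^{1-i}a_i,\\
w_{N-i}^-&\sim E(u)\,\rho^{1-i}a_i,\qquad& w_{N-i}^+&\sim E(u+1)\,a_i.
\end{aligned}
\end{equation}
Euler's identity $\sum_{i\ge0}\rho^{i(i-1)/2}y^i/p_i=\prod_{i\ge0}(1+y\rho^i)$ shows that
\[
A(y):=\sum_{i\ge0}a_iy^i=\frac{e^{-\lambda/4}}{p_\infty}\prod_{i\ge0}(1+y\rho^i).
\]
With $\alpha=A(1)$, this gives
\begin{equation}\label{alpha}
\alpha\,p_\infty^2=2e^{-\lambda/4}P_\lambda.
\end{equation}
Moreover $A(y/\rho)=(1+y/\rho)A(y)$. Evaluating this identity and its derivative at $y=1$ gives
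\[
\sum_i\rho^{-i}a_i=(1+\rho^{-1})\alpha,\qquad \sum_ii\rho^{-i}a_i=\rho^{-1}\alpha+(1+\rho^{-1})A'(1).
\]
Therefore
\begin{equation}\label{beta}
\sum_{i>j\ge0}(i-j)(1-\rho^{i-j})\rho^{1-i}a_ia_j
=\rho\Bigl(\alpha\sum_ii\rho^{-i}a_i-A'(1)\sum_i\rho^{-i}a_i\Bigr)=\alpha^2.
\end{equation}

\medskip\noindent\textbf{Step 3: Summation.}
If the last hole of the left block is $i$ and the first hole of the right block is $j$, there are $j-i$ choices of $l$, all with the same weight. All terms are positive, so \eqref{ends} may be inserted term by term.

For $d=0$, the two holes lie in opposite end zones, or both in the right zone, or both in the left zone. In the first case we use $\sum_{i,j\le m/4}(N-i-j)a_ia_j\sim r\alpha^2$. In the other two we use \eqref{beta}. Thus
\begin{equation}\label{Z0}
Z_0\sim\alpha^2\bigl(rE(-u)E(u+1)+E(u)E(u+1)+E(-u)E(-u-1)\bigr).
\end{equation}

For $Z_1^-$ the order is hole, double site, hole, hole, and only the last hole is in the right block. The double site is in the middle zone. So the first hole is in the left zone and the other two are in the right zone. By \eqref{ends} and \eqref{beta},
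\begin{equation}\label{Z1}
Z_1^-\sim\alpha^3\,E(-u)E(u)E(u+1)\;p_\infty^2\sum_{\delta_k\ge m/2}e^{-V_u(z_k)}.
\end{equation}

\medskip\noindent\textbf{Step 4: The middle zone.}
Write $z_k=u+v$, where $v=k-m-\frac12\in\zeta+\Z$ and $|v|\le r/4+O(1)$. Then
\[
e^{\lambda u^2-V_u(z_k)}=e^{\lambda v^2}\ch(u+v)^{-r}.
\]
Take a large constant $K$. For $|u+v|\ge K$ and large $r$, this term is at most $e^{-\lambda r|u+v|/2}$. The boundedly many terms with $\frac34<|u+v|<K$ are $O(\ch(\frac34)^{-r})$. So the terms with $|u+v|>\frac34$ add up to $O(\ch(\frac34)^{-r})$. They are negligible, since some $v$ has $|u+v|\le\frac12$ and contributes at least $\ch(\frac12)^{-r}$.

Divide \eqref{Z1} by \eqref{Z0}, and use $E(\pm s)=e^{\lambda m^2+\lambda s^2\pm\lambda rs}$ and \eqref{alpha}.
\end{proof}

\begin{lemma}[The Largest Ratio]\label{sup}
As $r\to\infty$,
\[
R_r^*\sim4P_\lambda\,\theta^\theta(1-\theta)^{1-\theta}\,r^{-\theta}\,\ch(\zeta)^{-r}\,e^{\lambda\lfloor r^2/4\rfloor}.
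\]
\end{lemma}

\begin{proof}
Fix $U\ge1$ with $e^{\lambda U}>2\ch(\frac12)$. Put $\kappa=\tanh\lambda\zeta=1-2\theta\in[0,1)$. We call a quantity negligible if it is $o(r^{-\theta}\ch(\zeta)^{-r}e^{\lambda r^2/4})$.

\medskip\noindent\textbf{Case 1: $|u|\ge U$.}
Lemma \ref{glob} gives $F_r(u)=O(r^22^re^{-\lambda Ur}e^{\lambda r^2/4})$, which is negligible.

\medskip\noindent\textbf{Case 2: $r^{-3/4}\le|u|\le U$.}
We have $|u+v|\ge\zeta-|u|$. The tangent line at $\zeta$ to the even convex function $\log\ch$ then gives $\log\ch(u+v)\ge\log\ch(\zeta)-\lambda\kappa|u|$. The denominator of $Q_r$ is at least $e^{\lambda r|u|}$. So
\[
Q_r(u)=O\bigl(\ch(\zeta)^{-r}e^{-\lambda(1-\kappa)r^{1/4}}\bigr),
\]
and $F_r(u)$ is negligible by Lemma \ref{loc}.

\medskip\noindent\textbf{Case 3: $|u|\le r^{-3/4}$.}
Put $X=e^{\lambda ru}$. Taylor's formula gives $\ch(\zeta\pm u)^{-r}\sim\ch(\zeta)^{-r}X^{\mp\kappa}$. The third term in the denominator of $Q_r$ is exponentially smaller than the sum of the other two. Hence, uniformly,
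\[
Q_r(u)\sim\frac{e^{\lambda\zeta^2}\ch(\zeta)^{-r}}{r/X+X}\cdot
\begin{cases}1,&r\text{ odd},\\ X^\kappa+X^{-\kappa},&r\text{ even}.\end{cases}
\]
The weighted arithmetic--geometric mean inequality gives
\[
\max_{X>0}\frac{X^\kappa}{r/X+X}=\theta^\theta(1-\theta)^{1-\theta}r^{-\theta}.
\]
The maximum is attained at $X^2=r(1-\theta)/\theta$. This corresponds to $u=O(r^{-1}\log r)$, which lies in the present range. For odd $r$ we have $\kappa=0$, so this is the maximum we need. For even $r$ we have $\theta<\frac12$, and the term with $X^{-\kappa}$ contributes only $O(r^{-(1-\theta)})=o(r^{-\theta})$.

\medskip
Since $(r^2-1)/4+\zeta^2=\lfloor r^2/4\rfloor$, the three cases show that $2\sup_uF_r(u)$ has the stated asymptotics. In \eqref{RF}, at least one of $u$ and $-1-u$ has modulus at least $\frac12$, and its contribution is negligible. So $R_r^*\sim2\sup_uF_r(u)$.
\end{proof}

\section{The Finite-Order Threshold Theorem}

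\begin{theorem}[Finite-Order Thresholds]\label{main}
For every $\lambda>0$ there are an integer $r_0$ and a strictly decreasing sequence $(\eps_r)_{r\ge r_0}$ of positive numbers such that, for all $r\ge r_0$ and $q>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $S(B_nf)\le S(f)$ for every bounded Borel $f$ with $S(f)<r$;
\item[(ii)] $S(C_nf)\le S(f)$ for every such $f$;
\item[(iii)] the kernel $\Phi(x-k)$ is $\TP_r$ on $\R\times\Z$;
\item[(iv)] $|\log q|\le\lambda+\eps_r$.
\end{enumerate}
Let $P_\lambda=\prod_{i\ge1}(1-e^{-4\lambda i})$. As $r\to\infty$ through odd values,
\begin{equation}\label{odd}
\eps_r\sim\frac{\sqrt r\;2^{r-1}}{P_\lambda}\,e^{-\lambda(r^2-1)/4}.
\end{equation}
As $r\to\infty$ through even values, with $\theta=1/(1+e^\lambda)$,
\begin{equation}\label{even}
\eps_r\sim\frac{r^\theta\,\bigl(2\cosh\frac\lambda2\bigr)^r}{4\,\theta^\theta(1-\theta)^{1-\theta}P_\lambda}\,e^{-\lambda r^2/4}.
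\end{equation}
Consequently $\nu(\cdot,\lambda)$ takes every large integer value, and as $|\log q|\downarrow\lambda$,
\begin{equation}\label{nu}
\nu(q,\lambda)=\sqrt{\frac4\lambda\log\frac1{|\log q|-\lambda}}+O(1).
\end{equation}
\end{theorem}

\begin{proof}
Statements (i) and (ii) both say that $\nu\ge r$. By Lemma \ref{crit}(c) they are equivalent to (iii).

For every $r\ge1$, let $\eps_r$ be the largest $\eps\in[0,c_0/r^2]$ for which $W_r\ge0$ on $\R$. By Theorem \ref{sign} and Lemma \ref{glob}, $\eps_r>0$. The strict monotonicity in Theorem \ref{sign} gives
\begin{equation}\label{dich}
W_r>0\text{ on }\R\ \text{ if }0\le\eps<\eps_r,\qquad
\inf_\R W_r<0\ \text{ if }\eps_r<\eps\le c_0/r^2.
\end{equation}
The same theorem gives $\eps_r\le2/R_r^*$, which is $o(r^{-2})$ by Lemma \ref{sup}. Since $\varphi_{r,t}(\eps)=\eps(1+O(r^2\eps))$ uniformly in $t$, it follows that $\eps_r\sim1/R_r^*$. Lemma \ref{sup} now gives \eqref{odd} and \eqref{even}.

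As $\cosh(\lambda/2)<e^{\lambda/2}$, these formulas imply $\eps_{r+1}/\eps_r\to0$. So for large $r$ the sequence decreases strictly, and $\eps_r=\min_{j\le r}\eps_j$. Fix $r_1$ such that $\eps_j<c_0/(j+1)^2$ for all $j\ge r_1$. We show that (iii) and (iv) are equivalent for all large $r$.

\medskip\noindent\textbf{Case 1: $\eps\le\eps_r$.}
For $\eps\le0$, apply Theorem \ref{suff}. For $0<\eps<\eps_r$, all of $W_1,\dots,W_r$ are positive by \eqref{dich}, so the kernel is $\STP_r$ by Lemma \ref{crit}(a). By continuity it is $\TP_r$ at $\eps=\eps_r$.

\medskip\noindent\textbf{Case 2: $\eps_r<\eps\le c_0/r_1^2$.}
By the choice of $r_1$, the intervals $(\eps_j,c_0/j^2]$ with $r_1\le j\le r$ cover this range. By \eqref{dich}, some $W_j$ with $j\le r$ takes a negative value. The kernel is not $\TP_r$, by Lemma \ref{crit}(b).

\medskip\noindent\textbf{Case 3: $\eps>c_0/r_1^2$.}
By Lemma \ref{far}, $\nu$ is bounded on this range. We take $r_0$ larger than the bound.

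\medskip
Finally, for $r\ge r_0$ we have $\nu=r$ exactly when $\eps_{r+1}<\eps\le\eps_r$. In that case $\log(1/\eps)=\lambda r^2/4+O(r)$, which gives \eqref{nu}.
\end{proof}

\section{Results}

For fixed steepness $\lambda$, the deformation parameter has three regimes.
\begin{itemize}
\item \textbf{Up to the threshold (Theorem \ref{suff}).} For $|\log q|\le\lambda$, no input gains a crossing of any level, at any resolution or depth.
\item \textbf{Just beyond it (Theorem \ref{main}).} For $\eps_{r+1}<|\log q|-\lambda\le\eps_r$ with $r\ge r_0$, some input with $r$ sign changes gains one under $B_n$, and no simpler input does. The same holds for $C_n$.
\item \textbf{Far beyond it (proof of Lemma \ref{far}).} For large $|\log q|$, an input with a single sign change can gain more.
\end{itemize}

\section{Conclusions}

Symmetrization replaces one density by two copies of it, a distance $|\log q|/\lambda$ apart. Oscillations can be created exactly when this distance exceeds the lattice spacing, and neither Kantorovich averaging nor depth moves this boundary. The loss of shape control is abrupt: protecting all inputs with fewer than $r$ sign changes permits an excess of only $e^{-\lambda r^2/4+O(r)}$. Parity enters because the dominant double site lies near the local minimum of $V_0$ for odd $r$, and half a step from it for even $r$.

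Theorem \ref{main} concerns fixed $\lambda$ and large $r$, and our proof gives no explicit $r_0$. We have not determined whether the values of $|\log q|$ that give $\TP_r$ form an interval for every $r$, nor how the thresholds behave when $\lambda\to0$ and $r\to\infty$ together.

\section{List of Symbols}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$q,\ \lambda$&Deformation and steepness of the activation\\
$\Phi,\ B_n,\ C_n$&Symmetrized density, basic and Kantorovich operators\\
$h,\ \eps$&$|\log q|/\lambda$ and $|\log q|-\lambda$\\
$S,\ \nu$&Number of sign changes and oscillation order\\
$W_r$&Wronskian of $r$ consecutive translates of $\Phi$\\
$\tau(z),\ \ch(z),\ \sh(z)$&$\tanh\lambda z$, $2\cosh\lambda z$, $2\sinh\lambda z$\\
$\rho,\ p_j,\ P_\lambda$&$e^{-2\lambda}$, $\prod_{i=1}^j(1-\rho^i)$, $\prod_{i\ge1}(1-\rho^{2i})$\\
$Z_d$&Total weight of configurations with $d$ double sites\\
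$R_r^*$&Supremum of $2Z_1/Z_0$\\
$\eps_r$&Largest excess compatible with $\TP_r$, for large $r$\\
\hline
\end{tabular}
\end{center}

\end{document}
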